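# Prefix Probabilities in Earley's Parser: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Stolcke's probabilistic Earley parser computes the prefix and substring probabilities of a stochastic context-free grammar. Left recursion, unit cycles and null productions are all allowed. The main step is to add up the forward values in one state set twice, first by what stands to the left of the dot and then by what stands to its right. Cancellation leaves a conservation law, and the prefix probabilities are its only non-negative solution. The proof needs no correspondence between parser paths and derivations, no normal form and no auxiliary prefix grammar. We also derive the complexity bounds, most likely parses and expected rule counts.

## 1 Introduction

A stochastic context-free grammar (SCFG) can predict the next word of a sentence once we know the probability that a sentence begins with a given string. Jelinek & Lafferty (1991) computed this *prefix probability* for grammars in Chomsky normal form (CNF). Stolcke (1994) showed that the parser of Earley (1970), with numbers attached to its states, delivers four things for rules of any shape:

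1. the probabilities of successive prefixes of the input;
2. the probabilities of substrings, and of the whole input;
3. a most likely parse;
4. the expected number of uses of each rule.

The first is the central result, and the others adapt familiar chart computations. Its difficulty is that a prefix has infinitely many continuations and, under left recursion, infinitely many partial derivations. Earlier proofs describe these derivations, as parser paths, as trees cut along the end of the prefix, or as trees of a second grammar. They then show that each is counted once.

Such a description can be avoided. Let $F(x)$ be the number that the parser reports for the prefix $x$, whatever it may mean, and let $P(x)$ be the probability of the sentence $x$. Summing one state set in two ways gives

$$F(x)=P(x)+\sum_{a}F(xa).$$

Since $F\ge0$ and $F(\epsilon)=1$, this identity determines $F$.

## 2 Overview

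Section 3 names the parts of the chart. Section 4 states the algorithm and the theorem and gives the proof, whose core is Sections 4.3–4.5. Section 5 treats tasks 3 and 4, and Section 6 compares the argument with earlier ones. Appendix A shows that two matrix series converge. No outside result on parsing or branching processes is assumed.

**Notation.** The input is $x=x_0\dots x_{l-1}$, and $x_{k:i}=x_k\dots x_{i-1}$. The letters $X,Y,Z$ are nonterminals, $a\in\Sigma$ is a terminal, $W$ is a symbol of either kind, and $\lambda,\mu,\nu$ are strings of symbols. Vectors and matrices are indexed by the $n$ nonterminals, and inequalities between them are entrywise.

## 3 Earley Parsing

A *state* in set $i$ is a dotted rule with a start index $k\le i$:

$$i:\ {}_kX\to\lambda.\mu$$

A dummy rule $\to S$, used only with $k=0$, supplies the *initial* state $0:{}_0\to.S$ and a *final* state $i:{}_0\to S.$ in each set.

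We classify states in two ways.

- **By the left of the dot.** A state is *scanned* if a terminal precedes the dot, *completed* if a nonterminal does, and *predicted* if nothing does. As an exception, the initial state counts as scanned.
- **By the right of the dot.** A state *waits for* $W$ if $W$ follows the dot. If nothing follows, the state is either final or, for an ordinary rule, *finished*.

Earley's parser has three operations. Prediction starts the rules of an awaited nonterminal. Scanning moves the dot over the next input symbol. Completion moves the dot over a nonterminal for which a finished state has been found.

## 4 Probabilistic Earley Parsing

### 4.1 Stochastic context-free grammars

Each of the finitely many rules has a probability $P(X\to\nu)>0$, and the dummy rule has probability 1. The probability of a finite derivation tree is the product over its rules. We write $P(W\Rightarrow^*y)$ for the total probability of the trees with root $W$ and yield $y$. The sentence and prefix probabilities are

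$$P(x)=P(S\Rightarrow^*x),\qquad \pi(x)=\sum_{y\in\Sigma^*}P(xy).$$

**Definition 1.** A grammar is *proper* if $\sum_\nu P(X\to\nu)=1$ for every $X$, and *consistent* if $\pi(\epsilon)=1$. A nonterminal is *useless* if it occurs in no tree of a sentence, and *void* if its only yield is $\epsilon$.

In a proper grammar the trees with a given root have total probability at most 1, by induction on a bound for their height.

Put $e_W=P(W\Rightarrow^*\epsilon)$, and let $e_\lambda$ be the product of the $e_W$ along $\lambda$. Splitting a tree at its root gives $e_X=\sum_\nu P(X\to\nu)e_\nu$. As in Stolcke's algorithm, these numbers are precomputed constants of the grammar. Without null productions every $e_W$ is zero.

**Definition 2.** The *left-corner* and *unit-production* matrices are

$$P_L(X,Y)=\sum_{\lambda,\mu}P(X\to\lambda Y\mu)\,e_\lambda,\qquad P_U(X,Y)=\sum_{\lambda,\mu}P(X\to\lambda Y\mu)\,e_\lambda e_\mu .$$

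Their closures are $R_L=\sum_{m\ge0}P_L^m$ and $R_U=\sum_{m\ge0}P_U^m$. When the series converge, they equal $(I-P_L)^{-1}$ and $(I-P_U)^{-1}$.

### 4.2 Computing forward and inner probabilities

Each state holds a pair $(\alpha,\gamma)$ of *forward* and *inner* values, initially zero. For us these are just the numbers that the following procedure produces.

*Dot shifting.* Whenever a pair is added to $i:{}_kX\to\lambda.Y\mu$, that pair times $e_Y$ is added in turn to $i:{}_kX\to\lambda Y.\mu$.

Set 0 is built by adding $(1,1)$ to the initial state and then predicting. Each set $i\ge1$ is built by the following three steps, in order.

*Scanning.* For $a=x_{i-1}$, add the pair of each state $i-1:{}_kX\to\lambda.a\mu$ to $i:{}_kX\to\lambda a.\mu$.

*Completion.* Perform rounds $j=i-1,\dots,0$. At the start of round $j$, let $h(Y)$ be the sum of $\gamma$ over the finished states $i:{}_jY\to\nu.$ and form the column vector

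$$g_{ji}=R_U\,h .$$

Add $g_{ji}(Z)$ times the pair of each state $j:{}_kX\to\lambda.Z\mu$ to $i:{}_kX\to\lambda Z.\mu$.

*Prediction.* Let $s(Z)$ be the current sum of $\alpha$ over the states of set $i$ waiting for $Z$, and form the row vector

$$f_i=s\,R_L .$$

For each rule $Y\to\nu$, add $P(Y\to\nu)\cdot(f_i(Y),1)$ to $i:{}_iY\to.\nu$.

This is the algorithm of Stolcke (1994: Sections 4.4, 4.5 and 4.7), with sums grouped and ordered as in his Section 4.8.2 and Appendix B. Without null productions, $h$ is his sum over non-unit productions, because unit productions with start $j$ receive their values only during round $j$. With null productions, reading $h$ at the start of the round makes the corresponding exclusion precise.

The parser saves work by skipping additions of $(0,0)$, and by not predicting $Y$ when $f_i(Y)=0$. We ignore these savings until Section 4.8, which shows that they are harmless.

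**Theorem (Stolcke).** Let the grammar be proper and consistent, with no useless or void nonterminals.

a) The series $R_L$ and $R_U$ converge.

b) If $S\Rightarrow^*x_{0:k}X\mu$ for some $\mu$, then for $k\le i\le l$ the inner values of the finished states $i:{}_kX\to\nu.$ sum to $P(X\Rightarrow^*x_{k:i})$. The final state of set $i$ has $\alpha=\gamma=P(x_{0:i})$.

c) The forward values of the scanned states of set $i$ sum to $\pi(x_{0:i})$.

d) For a fixed grammar, the parser uses $O(l^2)$ operations per symbol, $O(l^3)$ in all, and $O(l^2)$ space. The cost per symbol is $O(l)$ under bounded ambiguity, and $O(1)$ when Earley's state sets have bounded size. For CNF grammars over a fixed alphabet, the total is $O(n^3l^3)$.

Excluding void nonterminals loses nothing, as Section 4.7 explains. Part (a) is proved in Appendix A. Given (a), every number that the parser computes is finite and non-negative.

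### 4.3 The chart equations

Extend $g$ by $g_{ii}(Y)=e_Y$. For a terminal, let $g_{ji}(a)$ be 1 if $x_{j:i}=a$ and 0 otherwise. Give the dummy left-hand side the value $f_0=1$.

**Lemma 1.** Once set $i$ is built,

$$\gamma_i({}_kX\to\lambda W.\mu)=\sum_{j=k}^{i}\gamma_j({}_kX\to\lambda.W\mu)\,g_{ji}(W),\quad\text{and likewise for }\alpha, \tag{1}$$

$$\alpha_i({}_kX\to\lambda.\mu)=f_k(X)\,\gamma_i({}_kX\to\lambda.\mu), \tag{2}$$

$$g_{ji}(Y)=\sum_\nu\gamma_i({}_jY\to\nu.), \tag{3}$$

$$f_i(Y)=\text{the sum of }\alpha\text{ over the states of set }i\text{ waiting for }Y. \tag{4}$$

*Proof.* Equation (1) lists the additions made by scanning, completion and dot shifting. Equation (2) holds because the pairs with left-hand side $X$ and start $k$ begin as multiples of $(f_k(X),1)$, and are afterwards only scaled and added.

By (1), $\gamma_j({}_jX\to\lambda.\mu)=P(X\to\lambda\mu)e_\lambda$. This gives (3) for $j=i$. For $j<i$, it shows that round $j$ raises the right side of (3) from $h$ to $h+P_Ug_{ji}=g_{ji}$, the factor $e_\mu$ in $P_U$ coming from dot shifting. No later step in set $i$ touches a state with start $j$. In the same way, prediction raises the right side of (4) from $s$ to $s+f_iP_L=f_i$. ∎

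### 4.4 Inner probabilities

**Lemma 2.** $g_{ki}(W)=P(W\Rightarrow^*x_{k:i})$.

*Proof.* For a string of symbols, put

$$g_{ki}(W_1\dots W_m)=\sum_{k=j_0\le\dots\le j_m=i}\ \prod_{r=1}^m g_{j_{r-1}j_r}(W_r).$$

Unrolling (1) gives $\gamma_i({}_kX\to\lambda.\mu)=P(X\to\lambda\mu)\,g_{ki}(\lambda)$, so (3) becomes

$$g_{ki}(X)=\sum_\nu P(X\to\nu)\,g_{ki}(\nu). \tag{5}$$

The true probabilities also satisfy (5), by splitting trees at the root. The two solutions agree on terminals and on empty spans.

Let $k<i$, suppose that they agree on all shorter spans, and let $d$ be their difference on the span $(k,i)$. The only terms of (5) that can differ give the whole span to one nonterminal and empty spans to its siblings. Hence $d=P_Ud$. Since $I-P_U$ is invertible, $d=0$. ∎

Together with (3), this gives the first claim of (b). The second follows because, by (1), the final state has $\alpha=\gamma=g_{0i}(S)$.

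### 4.5 Prefix probabilities

For any string $x$, let $F(x)$ be the sum of $\alpha$ over the scanned states of set $|x|$ on input $x$. Thus $F\ge0$ and $F(\epsilon)=1$.

**Lemma 3.** $F(x)=P(x)+\sum_{a\in\Sigma}F(xa)$.

*Proof.* Let $i=|x|$, and put

$$A=\sum_Yf_i(Y),\qquad B=\sum_{j\le i}\sum_Yf_j(Y)\,g_{ji}(Y).$$

Sum $\alpha$ over set $i$ according to the left of the dot.

- Scanned states give $F(x)$.
- Predicted states give $A$, because the grammar is proper.
- Completed states give $B$, by (1) and (4).

Now sum according to the right of the dot.

- States waiting for a terminal $a$ give $F(xa)$, because scanning $a$ would copy exactly their values.
- States waiting for a nonterminal give $A$, by (4).
- Finished states give $B$, by (2) and (3).
- The final state gives $P(x)$.

Equate the two totals and cancel $A+B$. ∎

*Proof of (c).* Iterating Lemma 3 and using $F\ge0$ gives $F(x)\ge\sum_{|y|<m}P(xy)$ for every $m$. Hence $D=F-\pi$ is non-negative. By its definition, $\pi$ also satisfies the identity of Lemma 3, so

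$$D(x)=\sum_aD(xa).$$

Consistency says that $D(\epsilon)=0$. Non-negative numbers with sum zero all vanish, so $D=0$ by induction on length. ∎

The same argument measures the error when the grammar is inconsistent. At every length $m$, the reported values exceed the true ones by a total of exactly $\sum_{|x|=m}D(x)=1-\pi(\epsilon)$.

### 4.6 An example

Take Stolcke's example $S\to a\ [p]$, $S\to SS\ [q]$, with $q=1-p\le\frac12$. After the input $aa$, the forward values in set 2 add up as follows.

| Left of the dot | Total | Right of the dot | Total |
|---|---|---|---|
| predicted | $(1+p)q^2/p$ | waiting for $S$ | $(1+p)q^2/p$ |
| completed | $q+pq$ | finished | $q+pq$ |
| scanned | $q$ | final, or waiting for $a$ | $p^2q+(1+p)q^2$ |

The first two rows are $A$ and $B$. The third reads $\pi(aa)=P(aa)+\pi(aaa)$.

### 4.7 Null productions

Null productions have needed no separate treatment. Void nonterminals matter only for (a): parts (b)–(d) hold with them too, by the same proofs, whenever the series converge.

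Convergence can fail, however. Consider

$$S\to aE\ [1],\qquad E\to EE\ [\tfrac12],\qquad E\to\epsilon\ [\tfrac12].$$

The equation $e_E=(1+e_E^2)/2$ forces $e_E=1$. The grammar is therefore consistent, and yet $P_L(E,E)=1$.

The remedy is to erase void nonterminals. Let $z_X\le1$ be the total probability of the trees of $X$, extended multiplicatively to strings with $z_a=1$. Then $z_X=\sum_\nu P(X\to\nu)z_\nu$. So $z_X=1$ forces $z_Y=1$ for every $Y$ in a rule of $X$. Starting from $S$, this reaches all nonterminals.

In particular, a void $X$ has $e_X=1$. Deleting its rules and erasing it from all right-hand sides therefore changes no string probability of the remaining nonterminals. Rules that become equal have their probabilities added. If $S$ itself is void, the only sentence is $\epsilon$ and there is nothing to compute.

### 4.8 Complexity issues

**Skipped predictions.** Call a state with left-hand side $Y$ and start $j$ *idle* if $f_j(Y)=0$. By (2), its forward value is zero. Its inner value can reach a state with another left-hand side or start only through some $g_{ji}(Z)$ with $R_U(Z,Y)>0$.

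Now $f_j\ge f_jP_L\ge f_jP_U$, so $f_j\ge f_jP_U^m$ for all $m$. Such a $Z$ therefore has $f_j(Z)=0$. By (4) and (2), every state of set $j$ waiting for $Z$ is then idle or holds $(0,0)$. Thus idle states affect only idle states, and omitting them changes no other state.

The states named in (b) are not idle. Indeed $f_0(S)\ge1$, and (2) and (4) give

$$f_k(X)\ge f_j(Y)\,P(Y\to\lambda X\mu)\,g_{jk}(\lambda).$$

By Lemma 2, positivity passes down the branch from $S$ to $X$ in the derivation assumed in (b).

**Proof of (d).** Set $i$ has $O(i+1)$ states and is built in $i$ rounds, each of which visits one earlier set. This gives the general bounds. A CNF grammar has $O(n^3)$ dotted rules, and a matrix–vector product costs $O(n^2)$. This gives $O(n^3l^3)$, including the two matrix inversions.

For the sharper bounds, index the states by the symbol they wait for, so that only non-zero completions are visited. If one state receives such completions in $m$ different rounds, the symbols before its dot derive one substring in $m$ different ways. As no nonterminal is useless, some sentence then has $m$ parses. Bounded ambiguity thus bounds the work per state, and a set costs $O(l)$.

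Finally, each non-zero addition abbreviates a sequence of Earley's operations, so every stored state belongs to his chart. If his sets have bounded size, take each next round to be the largest unprocessed start index of a finished state. There are then boundedly many rounds, each of bounded cost. ∎

## 5 Extensions

The remaining outputs follow by the usual arguments (Baker 1979; Stolcke 1994), which we include for completeness. We continue to assume that the two series converge. Nothing here is used in Section 4.

### 5.1 Viterbi parses

If a branch of a tree repeats a nonterminal over the same span, cutting out the repetition does not lower the probability. So best trees exist and can be chosen without such repetitions.

Repeat the computation of inner values on the same states, with maximum in place of sum. Replace $e_X$ by the probability of a best tree for $X\Rightarrow^*\epsilon$, which may be taken of height at most $n$. Replace $R_U$ by the maximum of the max-product powers $P_U^0,\dots,P_U^{n-1}$.

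At the start of round $j$, the value $h(Y)$ contains exactly those terms of (5) in which no nonterminal child covers the span $(j,i)$. By induction on span length, it is the probability of the best tree of that kind. Every tree over the span is a chain of nodes covering the span, with siblings deriving $\epsilon$, that ends in a tree of that kind. The new $R_U$ supplies the best chain, so $g_{ji}(Z)$ is the probability of a best tree. Record each maximizing choice, and trace back from the final state to obtain the parse.

### 5.2 Rule probability estimation

Suppose $P(x)>0$. Let $o_{ji}(Z)$ be the total probability of the trees from $S$ with one unexpanded leaf $Z$ and frontier $x_{0:j}Zx_{i:l}$. For the dummy left-hand side, let $o_{0i}$ be 1 if $i=l$ and 0 otherwise. Define the *outer* values

$$\beta_j({}_kX\to\lambda.\mu)=\sum_{i\ge j}g_{ji}(\mu)\,o_{ki}(X).$$

Cutting a parse at a marked use of $X\to\nu$ shows that the expected number of uses of this rule, given $x$, is

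$$\frac{P(X\to\nu)}{P(x)}\sum_k\beta_k({}_kX\to.\nu).$$

We have $\beta_i({}_kX\to\nu.)=o_{ki}(X)$ and

$$\beta_j({}_kX\to\lambda.W\mu)=\sum_{i\ge j}g_{ji}(W)\,\beta_i({}_kX\to\lambda W.\mu),$$

$$o_{ji}(Z)=\sum_{k,\ X\to\lambda Z\mu}\gamma_j({}_kX\to\lambda.Z\mu)\,\beta_i({}_kX\to\lambda Z.\mu).$$

The first two equations follow from the definition of $\beta$, and the last from cutting at the parent of $Z$.

Evaluate them with $i$ decreasing and, for each $i$, with $j$ increasing. The only terms of $o_{ji}$ not yet available are those in which the parent is a nonterminal with the same span. These sum to $o_{ji}P_U$. Call the sum of the others $c$. Every tree has a finite chain of such parents, so $o_{ji}=\sum_mcP_U^m=cR_U$.

Only states and completions that occur in a parse of $x$ contribute to the counts, and the forward pass has visited all of them. One reverse pass therefore suffices, within the bounds of (d).

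### 5.3 Forward values of single states

Stolcke's interpretation of an individual $\alpha$ can also be recovered. Let $f_i^*(Y)$ be the total probability of the leftmost partial derivations from $S$ to strings of the form $x_{0:i}Y\nu$. Cutting at the step that introduced this $Y$ gives

$$f_i^*(Y)=\sum_{k,\ X\to\lambda Y\mu} f_k^*(X)\,\gamma_i({}_kX\to\lambda.Y\mu),$$

with $f_0^*=1$ for the dummy. The terms of ordinary rules with $k=i$ sum to $f_i^*P_L$. By induction on $i$, the others sum to $s$. Chains of parents are again finite, so $f_i^*=sR_L=f_i$. By (2), $\alpha_i({}_kX\to\lambda.\mu)$ is the total probability of the leftmost partial derivations that apply $X\to\lambda\mu$ after $x_{0:k}$ and then rewrite $\lambda$ to $x_{k:i}$.

## 6 Discussion

### 6.1 Relation to earlier proofs

Stolcke defines forward and inner probabilities as sums over parser paths. His argument matches paths with leftmost derivations, using the correctness theorem for Earley's parser. It then shows that partial derivations terminate with probability one, and regroups the infinite families of prediction and completion paths. Null productions are added afterwards. Here the loops enter only through the identities $h+P_Ug=g$ and $s+fP_L=f$, and Lemma 3 replaces the analysis of paths.

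The most economical alternative we know is that of Pasti *et al.* (2026). They construct a weighted grammar that generates the prefixes, prove that it has the right weights, and hand it to a parser assumed to be correct. The construction turns left recursion into unit cycles, and their Earley parser requires the removal of unit cycles and null productions. A complete proof along that route thus comprises the prefix construction, two eliminations and the correctness of weighted parsing. For real weights it also needs convergence of the closures. Our proof has counterparts of only the last two, namely Lemmas 1–2 and Appendix A, and adds the count of Section 4.5. It also verifies Stolcke's own algorithm, on the chart of the given grammar.

The price is that our argument uses subtraction, order and normalization. It does not extend to the general semirings of Opedal *et al.* (2023) and Pasti *et al.*, which lie outside Stolcke's theorem.

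### 6.2 Other related work

Tendeau (1995) proves stochastic Earley and left-corner parsers correct by relating their computations to explorations of parse trees. Nederhof & Satta (2006) express prefix probabilities through computations of pushdown automata. Nowak & Cotterell (2023) give a brief derivation of the Jelinek–Lafferty recurrence for CNF grammars. Sato & Meyer (2013) solve linear systems for prefix probabilities in the absence of null productions.

Several of our ingredients are borrowed.

- Dot shifting goes back to Graham *et al.* (1980).
- The factorization (2) and the aggregates $f$ and $g$ correspond to the prefix outside weights and wildcard items of Opedal *et al.* (2023).
- Treating a cyclic chart as a system of equations is standard (Tendeau 1995; Goodman 1999).
- The identity $\pi(x)=P(x)+\sum_a\pi(xa)$ is the familiar normalization of next-word probabilities. Du *et al.* (2023) study the loss of mass to infinite strings in such models.
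- Appendix A adapts the usual argument for absorbing Markov chains (Kemeny & Snell 1960).

The step we have not seen elsewhere is to obtain the identity for the parser's own numbers by double counting, and to deduce their meaning from it.

## 7 Conclusions

In every state set, prediction supplies as much forward mass as is waiting for nonterminals, and completion supplies as much as lies in finished states. The mass brought in by scanning must therefore either end the sentence or wait for the next terminal. For a consistent grammar, this balance and the correctness of the sentence probabilities force the prefix probabilities to be correct.

## A Appendix: Existence of $R_L$ and $R_U$

**Lemma 4.** If the grammar is proper and every nonterminal derives some non-empty terminal string, then $R_L$ and $R_U$ converge.

*Proof.* Put $t_X=1-e_X\ge0$ and $b_X=\sum_{\lambda,a,\mu}P(X\to\lambda a\mu)e_\lambda$. Multiply the telescoping identity

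$$1-e_\nu=\sum_{\nu=\lambda W\mu}e_\lambda(1-e_W)$$

by $P(X\to\nu)$ and sum over $\nu$. This gives $t=b+P_Lt$, and by iteration $\sum_mP_L^mb\le t$.

In a tree of $X$ with non-empty yield, follow the branch to the first terminal. Everything to the left of this branch derives $\epsilon$, so $(P_L^mb)_X>0$ for some $m$. Hence $u=\sum_{m<M}P_L^mb$ is strictly positive for some $M$. Since $\sum_mP_L^mu\le Mt$, every entry of $R_L$ is finite. The same holds for $R_U$, because $0\le P_U\le P_L$. ∎

A nonterminal that is neither useless nor void derives a non-empty terminal string, so this proves (a).
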